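# Sharp Reachability Thresholds for Contraction on Nonconvex Safe Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Contraction theorems for nonconvex sets assume a $K$-reachable set that is forward invariant under an infinitesimally contracting vector field. This letter asks when such a field exists. We consider compact domains with $C^1$ boundary, measure $K$ in the Euclidean norm, and allow contraction in any constant norm. In the plane, the field exists exactly when the domain is simply connected. Hence $K<\pi/2$ suffices, and this bound is sharp. In dimension $n\ge3$, no $K>1$ suffices: there is a smooth $K$-reachable topological ball that carries an incrementally exponentially stable system with overshoot $K$, but no contracting system in any norm. For domains lying between concentric balls of radii $r<R$, failure as $K\to1$ requires a reach (exterior ball radius) of at most
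$$R\exp\Big(-\frac{\arcsin(r/R)+o(1)}{\sqrt{K^2-1}}\Big).$$
The constant $\arcsin(r/R)$ is sharp for Euclidean contraction when $n\ge3$. As an application, we obtain vanishing safe controllers that keep the nominal contraction rate of a fully actuated planar system on a simply connected safe set.

**Keywords:** Contractivity, logarithmic norms, $K$-reachable sets, set invariance, safe control.

## I. Introduction

A negative logarithmic norm of the Jacobian makes a flow shorten every curve in a forward invariant set. If the set is $K$-reachable, so that curves in it need only be $K$ times longer than chords, incremental exponential stability (IES) follows [2]. Oliveira, Honarpisheh, Bozdag and Sznaier [1] develop time-varying perturbation results on such sets and use them to design a safety filter. Their filter meets the hypotheses of these results only in part. This raises a question about the safe set itself: can *any* closed loop meet those hypotheses on it?

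Some necessary conditions are known. An invariant contraction region is contractible [3]. In a naturally reductive homogeneous space, it contains no closed geodesic of the ambient space [4]. Neither condition restricts a topological ball in $\mathbb R^n$. The obstruction relevant here is a loop held taut by the boundary. Such *rubber bands* were studied for Euclidean length in [5], in connection with pursuit games.

On the positive side, a linear field works on any star-shaped set. Diffeomorphisms give other examples if the metric may depend on the state [6], but the logarithmic-norm bounds in [1], [2] use a constant norm. Simply connected planar domains have nonpositive intrinsic curvature [7], which gives a nonsmooth contracting flow for Euclidean length.

In this letter, we characterize the planar domains that carry a contractive system. The resulting field is smooth, can be built for any prescribed norm, and has nearly the least possible magnitude at every point (Theorem 1). We then show that in higher dimensions all norms can fail at once, however close $K$ is to $1$ (Theorem 2). Finally, we find the sharp exponential scale of the boundary features needed to destroy Euclidean contraction on a nearly convex domain (Theorem 3). Both counterexamples use the classical fact that a logarithmic spiral turns through a large angle with little distortion [8], [9].

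As an application, we give a planar safe controller that switches off in finite time and preserves the contraction rate throughout.

## II. Preliminaries

We write $|\cdot|$ for a norm on $\mathbb R^n$, $|\cdot|_2$ for the Euclidean norm, and $B_r$ for the closed Euclidean ball of radius $r$ about the origin. The Jacobian of $f$ is $\nabla_xf$. Vector fields are $C^1$ in $x$ and continuous in $t$ unless stated otherwise.

A *domain* is a compact connected $n$-dimensional submanifold $G\subset\mathbb R^n$ with $C^1$ boundary. Its outward Euclidean unit normal is $\nu$. We write $d_G(x,y)$ for the infimum of the $|\cdot|$-lengths of paths in $G$ from $x$ to $y$.

**Definition 1** [2]. A set $G$ is *$K$-reachable* if any $x,y\in G$ are joined by a $C^1$ curve $\gamma:[0,1]\to G$ with $|\gamma'|_2\le K|x-y|_2$.

If any two points of a domain are joined by a rectifiable path with Euclidean length-to-chord ratio at most $K$, the domain is $K'$-reachable for every $K'>K$. Indeed, the path can be pushed into the interior and smoothed.

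**Definition 2** [10]. The *reach* $\rho(A)$ of a closed set $A$ is the supremum of the numbers $\rho$ such that each point at Euclidean distance less than $\rho$ from $A$ has a unique nearest point in $A$.

Let $T_A(x)$ denote the tangent cone. By [10, Thm. 4.18], $\rho(A)\ge\rho>0$ if and only if
$$\operatorname{dist}\big(x'-x,\,T_A(x)\big)\le\frac{|x'-x|_2^2}{2\rho}\qquad\forall x,x'\in A.\tag{1}$$
At a boundary point of a domain, the left side is the positive part of $\langle\nu(x),x'-x\rangle$.

### A. Contraction Theory

The logarithmic norm $\mu(A)=\lim_{h\to0^+}(\|I+hA\|-1)/h$ is sublinear. It satisfies $\mu(A)\le\|A\|$ and $\mu(A+aI)=\mu(A)+a$ [11]. A field $f$ is *infinitesimally contracting* on $G$ with rate $c>0$ if $\mu(\nabla_xf)\le-c$ on $G$. A system is *IES with overshoot $K$* on $G$ if, for some $c>0$, its solutions there obey $|x(t)-y(t)|\le Ke^{-c(t-t_0)}|x(t_0)-y(t_0)|$.

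Forward invariance always refers to all initial times. For a domain, Nagumo's theorem says that it is equivalent to $\langle\nu,f\rangle\le0$ on $\partial G$ [12].

**Definition 3.** A domain $G$ is *admissible* for a norm if some time-invariant field leaves $G$ forward invariant and is infinitesimally contracting on $G$ in that norm.

**Lemma 1.** *Let $G$ be a domain.*

*(a) If $f(x,t)$ leaves $G$ forward invariant and $\sup_{x\in G}\mu(\nabla_xf(x,t_1))<0$ at one time $t_1$, then $G$ is admissible.*

*(b) The time-$t$ flow of a field as in Definition 3, with rate $c$, multiplies lengths of curves in $G$ by at most $e^{-ct}$.*

*(c) Suppose $G$ contains a closed, unit-speed, $C^1$ and piecewise $C^2$ curve $\Gamma$. Assume that wherever $\Gamma''\ne0$, the curve lies on $\partial G$ and $\Gamma''$ is a positive multiple of $\nu$. Then $G$ is not admissible for the Euclidean norm.*

*Proof.* For (a), the frozen field $f(\cdot,t_1)$ satisfies Nagumo's condition. Part (b) is Coppel's inequality [11] for the variational equation. For (c), a contracting field leaving $G$ invariant would give
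$$0>\oint\langle\nabla_xf(\Gamma)\Gamma',\Gamma'\rangle\,ds=-\oint\langle f(\Gamma),\Gamma''\rangle\,ds\ge0.\qquad\blacksquare$$

**Remark 1.** Under the hypotheses of [1, Prop. 1], the logarithmic norm of the perturbed Jacobian is bounded on $G$ by a function of time whose integral tends to $-\infty$. This function is negative somewhere. By Lemma 1(a), those hypotheses can hold on a domain if and only if it is admissible.

## III. Existence of Contractive Systems

### A. Planar Domains

We begin with polygons. In a simple polygon $P$, the Euclidean shortest path between two points is unique, is polygonal, and turns only at vertices of $P$ [13]. These paths are also shortest in other norms [14], which suggests the following field.

Fix a norm and a point $p\in\operatorname{int}P$. Let $d(x)$ be the $|\cdot|$-length of the Euclidean shortest path from $p$ to $x$. Let $F(x)$ be the vector of norm $d(x)$ that points backward along the last segment of this path.

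**Lemma 2.** *On $\operatorname{int}P$, the function $d$ is locally $1$-Lipschitz, $F$ is locally Lipschitz, and $\mu(\nabla_xF)\le-1$ almost everywhere. Near $p$ we have $F(x)=p-x$.*

*Proof.* Let $v$ be $p$ or a vertex of $P$. Let $E_v$ be the set of points $x$ whose shortest path consists of the shortest path to $v$ followed by $[v,x]$. These finitely many closed sets cover $P$. On $E_v\cap\operatorname{int}P$,
$$d(x)=d(v)+|x-v|,\qquad F(x)=-(x-v)-d(v)\frac{x-v}{|x-v|},\tag{2}$$
where the last term is omitted if $v=p$.

Thus $d$ and $F$ are continuous selections of finitely many locally Lipschitz maps. They are therefore locally Lipschitz, with constant $1$ in the case of $d$. Their derivatives are given almost everywhere by differentiating (2).

Let $\xi$ be the gradient of the norm at $x-v$, which exists for almost every $x$. Put $w=(x-v)/|x-v|$ and $a=d(v)/|x-v|\ge0$. Then
$$\nabla_xF=-(1+a)I+a\,w\xi^\top.$$
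Since $\|w\xi^\top\|=1$, we get $\mu(\nabla_xF)\le-(1+a)+a=-1$. $\blacksquare$

**Theorem 1.** *Fix any norm on $\mathbb R^2$. A domain $G\subset\mathbb R^2$ is admissible if and only if it is simply connected. In that case, for all $p\in\operatorname{int}G$ and $c,\epsilon>0$, there is a $C^\infty$ field $f$ with $f(p)=0$, with $\langle\nu,f\rangle<0$ on $\partial G$, and with*
$$\mu(\nabla_xf(x))\le-c,\qquad|f(x)|\le c\,d_G(x,p)+\epsilon\qquad\forall x\in G.$$
*Conversely, every field as in Definition 3 with rate $c$ and equilibrium $p$ satisfies $|f(x)|\ge c\,d_G(x,p)$.*

*Proof.* Suppose $G$ is admissible. By Lemma 1(b), the flow deforms every rectifiable loop into arbitrarily short ones, and short loops in a domain are null-homotopic. So $G$ is simply connected. Coppel's inequality also gives $|f(x(t))|\le e^{-ct}|f(x(0))|$. The trajectory from $x$ to $p$ therefore has length at most $|f(x)|/c$, which proves the last assertion.

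Now let $G$ be simply connected, so that $\partial G$ is a $C^1$ Jordan curve. Fix a smooth field $W$ that vanishes near $p$ and has $\langle\nu,W\rangle\le-1$ on $\partial G$. Given a small $\eta>0$, choose $0<\ell<\operatorname{dist}(p,\partial G)$ so that the following hold within Euclidean distance $2\ell$ of each $x\in\partial G$:

- The oriented tangent of $\partial G$ makes an angle less than $\eta/2$ with the tangent at $x$.
- Every $x'\in G$ satisfies $\langle\nu(x),x'-x\rangle\le\eta|x'-x|_2$.

Push $\partial G$ slightly outward along $-W$ and inscribe a fine polygon. We obtain a simple polygon $P$ with $G\subset\operatorname{int}P$, all of whose points are within $\eta\ell$ of $G$. Moreover, each oriented edge that comes within $\ell$ of a point $x\in\partial G$ makes an angle less than $\eta$ with the tangent at $x$.

Let $F$ be the field of Lemma 2. Since $d$ is locally $1$-Lipschitz, $|F|\le d_G(\cdot,p)$ on $G$.

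We next show that $F$ nearly satisfies Nagumo's condition. Fix $x\in\partial G$. Let $v$ be the last turning point of the shortest path to $x$, or $v=p$ if there is none. Put $w=(v-x)/|v-x|_2$. We claim that $\langle\nu(x),w\rangle\le3\eta$.

If $|v-x|_2\ge\ell$, then $x+\ell w$ lies in $P$ and hence within $\eta\ell$ of some $x'\in G$. This gives $\ell\langle\nu(x),w\rangle\le\eta\ell+2\eta\ell$.

If $|v-x|_2<\ell$, then $v$ is a vertex at which the path turns. The sector at $v$ outside $P$ has opening greater than $\pi-2\eta$. It lies inside the convex angle between the two segments of the path, since otherwise the corner could be cut. Hence $[v,x]$ is within angle $2\eta$ of an edge at $v$, and within $3\eta$ of the tangent line at $x$. This proves the claim.

It follows that $\langle\nu,F\rangle\le C\eta$ on $\partial G$, with $C>0$ independent of $\eta$. Convolve $F$ with a sufficiently narrow even mollifier. The result $\tilde F$ is smooth near $G$, vanishes at $p$, and satisfies $|\tilde F-F|_2<C\eta$ on $G$. By convexity of $\mu$, it also satisfies $\mu(\nabla_x\tilde F)\le-1$.

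The field $f_0=\tilde F+2C\eta W$ then points strictly inward on $\partial G$, and
$$\mu(\nabla_xf_0)\le-1+C'\eta,\qquad|f_0|\le d_G(\cdot,p)+C'\eta,$$
with $C'$ independent of $\eta$. For small $\eta$, take $f=cf_0/(1-C'\eta)$ and cut it off away from $G$. $\blacksquare$

**Corollary 1.** *Every $K$-reachable planar domain with $K<\pi/2$ is admissible for every norm. This fails for $K=\pi/2$.*

*Proof.* Gromov showed that a compact Euclidean set whose intrinsic distances are at most $K<\pi/2$ times its chords is simply connected [15, Sec. 1.14]. Theorem 1 then applies.

The annulus $1\le|x|_2\le2$ is not simply connected. It is $\pi/2$-reachable, because its shortest paths are $C^1$ and a minor arc is at most $\pi/2$ times its chord. $\blacksquare$

### B. Nearly Convex Domains in Higher Dimensions

A $1$-reachable domain is convex and hence admissible. For $n\ge3$ we show that no larger constant suffices. The example is a thin ellipsoid with its rim curled inward. The curl traps a loop unless the norm is nearly degenerate on the plane of the rim. Small bumps on the ellipsoid handle those remaining norms.

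Write $x=(y,z)\in\mathbb R^2\times\mathbb R^{n-2}$. Let $H=\{z=0\}$, let $D$ be the closed unit disc of $H$, and let $\Gamma$ be its boundary circle. Let $e_1,\dots,e_{n-2}$ be the coordinate vectors of the second factor. Fix $\eta\in(0,1/4)$.

*The curl.* For sufficiently small $b>0$ there is a smooth function $\chi$ with
$$\chi=\pi\text{ on }[0,b],\qquad\chi=0\text{ on }[\eta,\infty),\qquad|q\chi'(q)|\le\eta.$$
Near $\Gamma$, write $y=(1+s)\omega$ with $|\omega|_2=1$, and put $q=(s^2+|z|_2^2)^{1/2}$. Let $\Phi_1$ rotate $(s,z_1)$ through the angle $\chi(q)$ and fix the other coordinates. Extend it by the identity.

*The bumps.* Choose pairwise disjoint closed discs $A_j,A_j'\subset\{|y|_2<1/2\}$ for $j=1,\dots,n-2$, with centers $a_j,a_j'$ on the circle of radius $1/4$. Take them so small that the outward radial ray from each center misses all the other discs. Choose a smooth $u_j$ supported in $A_j\cup A_j'$, positive at both centers, with $|\nabla u_j|_2\le\eta$. Put $\Phi_2(x)=x+\sum_ju_j(y)e_j$.

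The map $\Phi=\Phi_1\circ\Phi_2$ is a smooth diffeomorphism of $\mathbb R^n$. Its Jacobian is everywhere within $O(\eta)$ of an orthogonal matrix. Hence $\Phi$ and $\Phi^{-1}$ have Euclidean Lipschitz constants $1+O(\eta)$. Also,
$$\Phi\big((1-s)\omega,0\big)=\big((1+s)\omega,0\big),\qquad0\le s\le b.\tag{3}$$
In particular, $\Phi$ fixes $\Gamma$. Define
$$G_\tau=\Phi\big(\{|y|_2^2+|z|_2^2/\tau^2\le1\}\big).$$
For a seminorm $N$, let $L_N$ denote length measured with $N$.

**Lemma 3.** *Suppose $\tau_k\to0$, each $G_{\tau_k}$ is admissible for a norm $N_k$, and $N_k$ converges locally uniformly to a seminorm $N$. Let $Q\subset D\setminus(\Gamma\cup\{0\})$ be compact with at least two points. Then there is a compact connected set $X\subset D$ such that:*

*(i) $X$ meets $Q$;*

*(ii) $X$ meets the segment $[y,\,y/|y|_2]$ for every $y\in Q$;*

*(iii) every finite subset of $\Phi(X)$ is the vertex set of a closed polygon of $N$-length at most $L_N(\Gamma)$.*

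*Proof.* Let $\Gamma^k_t$ be the image of $\Gamma$ under a contracting flow on $G_{\tau_k}$. By Lemma 1(b), its $N_k$-length is at most $L_{N_k}(\Gamma)$ and tends to zero as $t\to\infty$. Let $\gamma^k_t$ be the orthogonal projection of $\Phi^{-1}(\Gamma^k_t)$ to $H$. This is a loop in $D$, and $\gamma_0^k=\Gamma$.

Until it touches $Q$, the loop $\gamma^k_t$ winds once around every point of $Q$. Its diameter is then at least that of $Q$, so this cannot last forever. Let $t_k>0$ be the first time of contact.

For $t<t_k$, the nonzero winding number forces the loop to meet each segment in (ii). By compactness it also does so at $t=t_k$. Let $X$ be a subsequential Hausdorff limit of the sets $\Phi^{-1}(\Gamma^k_{t_k})$. It is compact and connected, lies in $D$, and satisfies (i) and (ii).

For (iii), approximate the given points by points of $\Gamma^k_{t_k}$. Join them in the order in which the loop visits them. This polygon has $N_k$-length at most $L_{N_k}(\Gamma)$. Pass to a subsequence on which the order is constant, and take the limit. $\blacksquare$

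**Theorem 2.** *For every $n\ge3$ and $K>1$ there is a $K$-reachable domain $G\subset\mathbb R^n$, smoothly diffeomorphic to a closed ball, that is not admissible for any norm. Nevertheless, a smooth time-invariant field leaves $G$ forward invariant and is IES on it with Euclidean overshoot $K$.*

*Proof.* Fix $\eta$ so that $\operatorname{Lip}(\Phi)\operatorname{Lip}(\Phi^{-1})\le K$. Images of segments show that every $G_\tau$ is $K$-reachable. The flow $\Phi(e^{-t}\Phi^{-1}(x))$ preserves $G_\tau$ for $t\ge0$ and is IES with overshoot $K$.

We claim that, for all small $\tau$, the domain $G_\tau$ is admissible for no norm. Otherwise there are $\tau_k\to0$ and norms $N_k$ for which $G_{\tau_k}$ is admissible. Scale them so that $\max_{|x|_2=1}N_k(x)=1$. A subsequence converges locally uniformly to a nonzero seminorm $N$, so Lemma 3 applies.

*Case 1: $N$ vanishes on $H$.* Then $N(e_j)>0$ for some $j$. Take $Q=\{a_j,a_j'\}$. By (i) and symmetry, we may assume $a_j\in X$.

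Since $L_N(\Gamma)=0$, property (iii) gives $N(\Phi(y)-\Phi(a_j))=0$ for all $y\in X$. For $y\in\partial A_j$, this quantity equals $u_j(a_j)N(e_j)>0$. So the connected set $X$ misses $\partial A_j$ and lies inside $A_j$. It then misses the radial segment from $a_j'$, contrary to (ii).

*Case 2: $N$ does not vanish on $H$.* Every centrally symmetric compact convex planar set is a zonoid [16, Sec. 3.5]. Equivalently, there is a finite, even, nonnegative measure $\sigma$ on $\Gamma$ with
$$N(v)=\int|\langle v,\omega\rangle|\,d\sigma(\omega)\qquad\forall v\in H.$$
Here $\sigma\ne0$ and $L_N(\Gamma)=4\sigma(\Gamma)$.

Take $Q=(1-b)\operatorname{supp}\sigma$, which has at least two points because $\sigma$ is even. Let $Y=\Phi(X)\cap H$ and $h(\omega)=\max_{y\in Y}\langle y,\omega\rangle$. By (ii) and (3), $h\ge1$ on $\operatorname{supp}\sigma$. By (i) and (3), $h\ge1+b$ at some point of $\operatorname{supp}\sigma$. As $h$ is continuous,
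$$\int h\,d\sigma>\sigma(\Gamma).\tag{4}$$

Along a closed polygon, the total variation of $\langle\cdot,\omega\rangle$ is at least twice the width of the polygon in direction $\omega$. Apply (iii) to finer and finer finite subsets of $Y$. In the limit,
$$4\sigma(\Gamma)=L_N(\Gamma)\ge\int2\big(h(\omega)+h(-\omega)\big)\,d\sigma=4\int h\,d\sigma.$$
This contradicts (4). $\blacksquare$

### C. The Reach Threshold

Theorem 2 uses boundary features on very small scales. We now determine how small such features must be when the domain contains a ball of fixed relative size.

In this subsection $|\cdot|$ is Euclidean, $K>1$, and $\theta=\sqrt{K^2-1}$. We write $\log^+=\max(\log,0)$. The first step is a bound on how fast a shortest path can spiral.

**Lemma 4.** *Let $G\subset B_R$ be a $K$-reachable domain with reach at least $\rho\in(0,\infty)$. For $x\in\partial G$ and $x'\in G\setminus\{x\}$,*
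$$\arcsin\Big\langle\nu(x),\frac{x'-x}{|x'-x|}\Big\rangle\le\Theta:=\theta\Big(\frac32+\log^+\frac{K^2R}{\theta\rho}\Big).$$

*Proof.* Let $\gamma:[0,L]\to G$ be a unit-speed shortest path from $x$ to $x'$, so that $L\le2KR$. Write $\gamma(s)-x=a(s)\omega(s)$ with $a=|\gamma-x|$. Subpaths are shortest, so $s/K\le a(s)\le s$.

Put $s_0=2\rho\theta/K$. For $s\le s_0$, inequality (1) gives $\langle\nu(x),\omega(s)\rangle\le\theta/K$. Since $\arcsin(\theta/K)=\arctan\theta\le\theta$, this settles the case $L\le s_0$.

Suppose $L>s_0$. Almost everywhere $a'^2+a^2|\omega'|^2=1$, so the Cauchy–Schwarz inequality gives $a'+\theta a|\omega'|\le K$. Hence $\theta|\omega'|\le K^2/s-a'/a$, and
$$\theta\int_{s_0}^L|\omega'|\,ds\le K^2\log\frac L{s_0}-\log\frac{L}{Ks_0}\le\theta^2\log\frac L{s_0}+\frac{\theta^2}2.$$
The function $\arcsin\langle\nu(x),\cdot\rangle$ is $1$-Lipschitz for spherical distance. Adding the bound $\theta$ at $s_0$ and using $L/s_0\le K^2R/(\theta\rho)$ completes the proof. $\blacksquare$

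**Theorem 3.** *Fix $0<r<R$.*

*(a) Let $G$ be a $K$-reachable domain with $B_r\subset G\subset B_R$ and reach at least $\rho>0$. If $\Theta<\arcsin(r/R)$, then $G$ is admissible for every norm.*

*(b) Let $n\ge3$. For all $K>1$ sufficiently close to $1$, there is a contractible $K$-reachable domain $G_K$ with $B_r\subset G_K\subset B_R$ that is not admissible for the Euclidean norm. These domains can be chosen so that*
$$\lim_{K\to1}\sqrt{K^2-1}\,\log\frac R{\rho(G_K)}=\arcsin\frac rR.\tag{5}$$

*Proof.* (a) Let $x\in\partial G$. The directions from $x$ to points of $B_r$ include the open spherical cap of radius $\arcsin(r/R)$ about $-x/|x|$. If $\langle\nu(x),-x\rangle\ge0$, this cap contains a direction that violates Lemma 4. Hence $f(x)=-x$ points strictly inward, and it is contracting in every norm.

(b) Fix $\alpha\in(\arcsin(r/R),\pi/2)$. Let $\lambda>0$ be small and put $\epsilon=\lambda^3$. Implied constants depend only on $\alpha$. We taper the rim of a lens into a thin flange, and then dent the flange alternately from above and below so that it holds a taut loop.

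*Step 1: the flange.* Write $x=(y,z)\in\mathbb R^{n-1}\times\mathbb R$. Put $s=1-|y|$ and $(s,z)=q(\cos\beta,\sin\beta)$. The set
$$C_\alpha=\{x\in B_1:|z|\le s\tan\alpha\}$$
is convex and contains $B_{\sin\alpha}$. Define $C_\epsilon$ in the same way.

Let $q_1=(1-\sin\alpha)/2$ and $q_0=q_1e^{-1-\alpha/\lambda}$. In the region $q\le2q_1$, the set $C_\alpha$ is given by $|\beta|\le\alpha$. Mollifying a piecewise linear function of $\log q$ gives a smooth nondecreasing $\psi$ with
$$\psi=\epsilon\text{ on }[0,q_0],\quad\psi=\alpha\text{ on }[q_1,\infty),\quad q\psi'\le\lambda,\quad q^2|\psi''|=O(1).$$
Set $A_1=\{x\in C_\alpha:|\beta|\le\psi(q)\}$. This set contains $B_{\sin\alpha}$ and agrees with $C_\epsilon$ where $q\le q_0$.

Clamping $\beta$ to $[-\psi(q),\psi(q)]$ retracts $C_\alpha$ onto $A_1$. With $\omega=y/|y|$, the Euclidean metric is $dq^2+q^2d\beta^2+|y|^2d\omega^2$. Where the clamp acts, it decreases $|y|$ and replaces $q^2d\beta^2$ by at most $\lambda^2dq^2$. It therefore multiplies lengths by at most $\sqrt{1+\lambda^2}$.

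*Step 2: the loop and the dents.* Put $\ell=q_0/10$. As $\lambda\to0$, this is smaller than any fixed power of $\epsilon$. Choose an even $m$ with $2\pi/m\in[10\ell,11\ell]$. Since $n\ge3$, we may take equally spaced points $\omega_1,\dots,\omega_m$ on a great circle of the unit sphere of $\mathbb R^{n-1}$. Consider the closed equilateral polygon with vertices
$$v_i=\big((1-\ell)\omega_i,\;(-1)^i\epsilon\ell/4\big).$$

The vector $v_{i-1}+v_{i+1}-2v_i$ bisects the corner at $v_i$. Its vertical component is $-(-1)^i\epsilon\ell$ and its horizontal component is $O(\ell^2)$. So the polygon turns by $O(\epsilon)$ at $v_i$, and the bisector is within angle $O(\epsilon^2)$ of the vertical.

Round each corner by a tangent circular arc of radius $\ell$. The resulting loop $\Gamma$ is within $O(\epsilon^2\ell)$ of the polygon. The centers of its arcs are
$$c_i=v_i-\big(0,(-1)^i\ell\big)+O(\epsilon^2\ell).$$
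Put $\tau=\epsilon^2\ell$. Let $U_i$ be the open ball of radius $\ell+\tau$ about $c_i$, and set $A_2=A_1\setminus\bigcup_iU_i$.

These balls are at least $\ell$ apart and lie in $\{q\le3\ell\}$. Points of $\overline U_i\cap A_1$ have $|z|=O(\epsilon\ell)$, so they lie within horizontal distance $O(\sqrt\epsilon\,\ell)$ of $c_i$. There the two walls of $A_1$ have heights $\pm\epsilon\ell(1+o(1))$. Thus $U_i$ dents one wall by a spherical cap of slope $O(\sqrt\epsilon)$. The cap stays at vertical distance at least $\epsilon\ell/2$ from the other wall.

Moving the points of $U_i\cap A_1$ vertically onto this cap retracts $A_1$ onto $A_2$ and multiplies lengths by at most $\sqrt{1+O(\epsilon)}$. So $A_2$ is a retract of the convex set $C_\alpha$, and is contractible. Retracting segments gives
$$d_{A_2}(x,x')\le K_2|x-x'|,\qquad K_2^2=1+\lambda^2+O(\lambda^3).\tag{6}$$

*Step 3: the reach.* We claim that $\rho(A_2)\ge\rho_2:=\kappa\epsilon\ell$ for a small constant $\kappa>0$. Inequality (1) is automatic when $|x'-x|\ge2\rho_2$. It suffices to examine the ball of radius $2\rho_2$ about $x\in A_2$.

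If $q(x)\le\ell/2$ or $q(x)\ge3q_1/2$, then $A_2$ agrees in this ball with the convex set $C_\epsilon$ or $C_\alpha$, and (1) holds.

Otherwise, the ball meets at most one of the two dented walls. Up to reflection in $z$, the set $A_2$ is then locally the subgraph of the minimum of at most two smooth functions, describing the wall and a cap. Both have Hessian $O(1/\ell)$. For the wall, this holds because its profile has inclination at most $\alpha+\lambda<\pi/2$ and curvature $O(1/q)$, while $|y|\ge\sin\alpha$. By Taylor's formula, lowering $x'-x$ vertically by $O(|x'-x|^2/\ell)$ puts it in $T_{A_2}(x)$. This proves the claim.

*Step 4: smoothing.* Let $G=\{x:\operatorname{dist}(x,A_2)\le\tau\}$, and note that $\tau/\rho_2=O(\epsilon)$. By [10, Thm. 4.8 and Cor. 4.9], $G$ has $C^1$ boundary and reach at least $\rho_2-\tau$. By the same results, the nearest-point map $\Pi:G\to A_2$ has Lipschitz constant at most $\rho_2/(\rho_2-\tau)$. Sliding $x$ to $\Pi x$ is a deformation retraction, so $G$ is contractible.

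Take $x,x'\in G$ and put $\Delta=\Pi x'-\Pi x$. By (6), there is a path $\gamma:[0,1]\to A_2$ from $\Pi x$ to $\Pi x'$ with speed at most $K_2|\Delta|$. The path
$$\tilde\gamma(t)=\gamma(t)+(1-t)(x-\Pi x)+t(x'-\Pi x')$$
joins $x$ to $x'$ in $G$. Its velocity is $(\gamma'-\Delta)+(x'-x)$, and $\gamma'-\Delta$ has mean zero. Therefore
$$\begin{aligned}d_G(x,x')^2\le\int_0^1|\tilde\gamma'|^2\,dt&\le(K_2^2-1)|\Delta|^2+|x'-x|^2\\&\le\big(1+\lambda^2+O(\lambda^3)\big)|x'-x|^2.\end{aligned}\tag{7}$$

*Step 5: the obstruction.* Let $U_i'$ be the open ball of radius $\ell$ about $c_i$. The domain $G$ misses $U_i'$. So does $\Gamma$: its $i$th arc lies on $\partial U_i'$, the adjacent segments are tangent to that sphere, and the rest of the loop is more than $2\ell$ from $c_i$.

The loop $\Gamma$ lies in $A_1$ at distance at least $\epsilon\ell/2$ from $\partial A_1$. Any point of $\Gamma\cap U_i$ can therefore be moved into $A_2$ by a radial displacement of at most $\tau$. Hence $\Gamma\subset G$.

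It follows that the $i$th arc lies on $\partial G$, where $\nu=(c_i-\Gamma)/\ell$ and $\Gamma''=\nu/\ell$. Between the arcs, $\Gamma''=0$. By Lemma 1(c), $G$ is not admissible for the Euclidean norm.

*Step 6: the parameters.* Take $\lambda=\theta(1-\sqrt\theta)$ with $\theta$ small. The constant in (7) is then strictly less than $K^2$, so $G$ is $K$-reachable. Scaling by $R/(1+\tau)$ gives a domain between $B_r$ and $B_R$ whose reach $\rho$ satisfies
$$\log(R/\rho)\le\alpha/\lambda+O(\log(1/\lambda)).$$
Let $\alpha$ decrease to $\arcsin(r/R)$ sufficiently slowly as $K\to1$. This gives the upper bound in (5). The lower bound follows from (a), since $\theta\log\theta\to0$. $\blacksquare$

**Remark 2.** Part (a) uses only the field $-x$. For $n\ge3$, part (b) shows that allowing all nonlinear Euclidean-contracting fields does not improve this guarantee to leading exponential order.

## IV. Safety Via Contracting Controllers

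The safety filter of [1] acts on $\dot x=f(x)+g(x)u(x,t)+l(t)$. Suppose the safe set is a domain from Theorem 2. By Lemma 1(a), every $C^1$ closed-loop field $F$ that makes it forward invariant satisfies
$$\sup_{x\in G}\mu(\nabla_xF(x,t))\ge0$$
at every time and in every norm. This holds for any actuation and any input size. In the plane, by contrast, Theorem 1 yields a controller.

**Corollary 2.** *Let $\mathcal S\subset\mathbb R^2$ be a simply connected domain with $0\in\operatorname{int}\mathcal S$. Let $f$ be infinitesimally contracting on $\mathcal S$ with rate $c$ in some norm, with $f(0)=0$. Then there is a feedback $u(x,t)$, identically zero after a finite time, such that $\dot x=f(x)+u(x,t)$ is infinitesimally contracting on $\mathcal S$ with rate $c$ at all times. All solutions starting in $\mathcal S$ at time $0$ stay in $\mathcal S$, converge to the origin, and satisfy*
$$|x(t)-y(t)|\le e^{-ct}d_{\mathcal S}(x(0),y(0)).$$

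*Proof.* Let $\tilde f$ be the field of Theorem 1 with rate $c$ and $p=0$. Choose a norm ball $\mathcal B=\{|x|\le r_0\}\subset\operatorname{int}\mathcal S$ and a time $T\ge0$ with $e^{-cT}\max_{\mathcal S}d_{\mathcal S}(\cdot,0)\le r_0$. Let $w(t)\in[0,1]$ be smooth, equal to $1$ for $t\le T$ and to $0$ for $t\ge T+1$. Set $u=w(t)(\tilde f-f)$.

The closed loop is a convex combination of $f$ and $\tilde f$, so it has rate $c$ and vanishes at the origin. Until time $T$ it equals $\tilde f$, which keeps solutions in $\mathcal S$ and brings them into $\mathcal B$. On the convex set $\mathcal B$, contraction makes $|x(t)|$ nonincreasing, so solutions remain there. The final estimate follows by applying Coppel's inequality along paths in $\mathcal S$, and convergence follows by taking $y\equiv0$. $\blacksquare$

### A. Example

Consider a disc with a smooth crescent-shaped obstacle removed from its interior, as in [1]. This safe set has a hole. By Theorem 1 and Remark 1, no controller can meet the hypotheses of [1, Prop. 1] on all of it.

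Now remove a thin corridor from the crescent to the outer circle, avoiding the origin, and round the corners. The discarded area can be arbitrarily small, and the remaining domain is simply connected. With two independent feedback inputs, Corollary 2 steers all of it safely to the origin at the nominal contraction rate. The corollary does not cover the single feedback input used in [1].

## V. Conclusion

For compact $C^1$ domains, reachability guarantees a contractive system for $K<\pi/2$ in the plane and only for $K=1$ in higher dimensions. In the plane, holes are the only obstruction. For domains between fixed concentric balls, a lower bound on the reach restores the guarantee. Its exponent is sharp for Euclidean contraction when $n\ge3$ and $K\to1$. We have not determined the corresponding exponent for failure in all norms, or which planar domains remain admissible under a single feedback input.
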